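# The Limits of Matrix-Game Methods in Undiscounted Stochastic Games

Claude

*Autonomous unpublished manuscript*

We study finite undiscounted zero-sum stochastic games in which both players have stationary optimal policies. We consider all methods that use the rewards only by solving one-step matrix games and that produce stationary or Markov policies. For each value vector we find the exact worst-case limiting guarantee of this class. The maximizer can be secured the largest component of the value in the states where it is attained, and only the smallest component elsewhere. Hence Federgruen's modified value-iteration method extends, with a truncation step, to value vectors with two distinct components, and no method of the class extends to three.

---

THE GAMES in this paper are played on a state space $\Omega=\{1,\dots,N\}$. In state $i$, players 1 and 2 simultaneously select actions $k$ and $l$ from finite sets $K(i)$ and $L(i)$. Player 2 pays $q_i^{k,l}$ to player 1, and the next state is drawn from the probability row vector $P_i^{k,l}$. The criterion is the long run average reward, and $g^*$ denotes the asymptotic value vector. As in Federgruen [7], a pair of policies that is optimal from every initial state is called an *AEP*.

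Two successive approximation methods are given in [7]. At every step they solve the $N$ matrix games

$$[\,q_i^{k,l}+P_i^{k,l}x\,],\qquad i\in\Omega, \tag{1}$$

for one vector $x$, and they read their policies from the solutions. We call a randomized action *greedy* if it is optimal in (1) for some $x$. The more general method, Algorithm 1 of [7], yields $\epsilon$-optimal stationary policies under the condition

(H1): (a) there is a stationary AEP; (b) all components of $g^*$ are equal.

Part (a) is natural when stationary optimal policies are sought, but one might expect part (b) to be removable. With one player, methods of this type produce near-optimal policies for any chain structure (Lee and Ryu [12], Zurek and Chen [18]). Wang and Atia [17] obtain optimal greedy policies against an opponent who moves after seeing the action, provided the gain-bias equations are solvable. For simultaneous moves, the iteration of Akian et al. [1] is analyzed for unichain games. That of Boros et al. [6] either solves the game approximately or certifies that its value is not constant.

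We determine how far (H1)(b) can be weakened. For a vector $g$, define

$$\hat g_i=\begin{cases}\max_j g_j,&\text{if } g_i=\max_j g_j,\\ \min_j g_j,&\text{otherwise.}\end{cases} \tag{2}$$

Thus $\hat g=g$ exactly when $g$ has at most two distinct components. A *matrix-game method* knows the transition probabilities, may solve any number of games of type (1), and produces stationary or Markov policies. Section 1 gives the precise definition. Our results are the following.

1. For every $g$, no matrix-game method secures player 1 more than $\hat g$ throughout the games that satisfy (H1)(a) and have value $g$. With three states and rewards in $[0,1]$, the loss can be arbitrarily close to 1. Greedy policies fail on an open set of reward data.
2. Under (H1)(a) alone, Algorithm 1 of [7] with a truncation step secures $\hat g^*$ in the limit. The bound is therefore exact for every value vector.
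3. When $g^*$ has at most two distinct components, the value-iteration operator determines whether (H1)(a) holds. With three it need not. We also characterize the operators that belong to at least one game satisfying (H1)(a).

The closest earlier work is that of Boros et al. [5] on canonical forms, in which one vector $x$ makes locally optimal actions globally optimal. As we recall it, they also discuss an example of Vrieze with a stationary AEP and no canonical form. Our bound goes further: it excludes approximate optimality, limits and averages of greedy policies, and all other processing of the solutions of (1).

Our construction contains a version of the Big Match (Gillette [9], Blackwell and Ferguson [4]) and uses the classical argument against Markov policies in that game. The step that conceals the optimal action is the minimax argument behind Blackwell's condition for approaching a convex set [3]. The special role of the states of highest and lowest value is known from Thuijsman and Vrieze [16], and we recall a deletion of unlikely actions from [6].

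The lower bound does not apply to history-dependent policies, which can be built from greedy actions (Mertens and Neyman [13]). Nor does it apply to methods that use the rewards in other ways, such as the nonlinear programs of Filar et al. [8].

Section 1 contains the definitions and two standard lemmas. Sections 2 and 3 and the appendix prove the three results in turn.

## 1. NOTATION AND PRELIMINARIES

For $x\in E^N$, let $|x|=\max_i|x_i|$. Let $\mathbf 1$ be the vector of ones and $e_j$ the probability row vector concentrated on state $j$. The *operator* of a game is defined by

$$Qx_i=\operatorname{val}[\,q_i^{k,l}+P_i^{k,l}x\,],\qquad i\in\Omega .$$

It is monotone and satisfies $Q(x+c\mathbf 1)=Qx+c\mathbf 1$, so $|Qx-Qy|\le|x-y|$. By Bewley and Kohlberg [2], $Q^nx/n\to g^*$ for every $x$. In particular, $Q$ determines $g^*$.

A policy is *Markov* if its randomized action depends only on the stage and the current state. Let $\rho_t$ be the reward at stage $t$. The *guarantees* of a policy $\phi$ of player 1 and a policy $\psi$ of player 2 are

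$$w(\phi)_i=\inf_\psi\liminf_{n\to\infty}\frac1nE_i^{\phi,\psi}\sum_{t=1}^n\rho_t,\qquad
\bar w(\psi)_i=\sup_\phi\limsup_{n\to\infty}\frac1nE_i^{\phi,\psi}\sum_{t=1}^n\rho_t .$$

A stationary pair $(f,h)$ is an AEP when $w(f)=\bar w(h)$. For a stationary policy $f=[f_{ik}]$, put

$$q_i(f,l)=\sum_kf_{ik}q_i^{k,l},\qquad P_i(f,l)=\sum_kf_{ik}P_i^{k,l}.$$

A *query* is a triple $(i,\theta,x)$ with $\theta\ge0$ and $x\in E^N$. Its *answer* consists of the value of the matrix game

$$[\,\theta q_i^{k,l}+P_i^{k,l}x\,] \tag{3}$$

and the complete sets of optimal randomized actions of both players.

A *matrix-game method* is given the state and action sets, the transition probabilities, and the answers to all queries. From these it produces a sequence $\phi_1,\phi_2,\dots$ of Markov policies for player 1. It may randomize, and its computations are unrestricted. A method that stops is understood to repeat its last policy. The method *secures* the vector $\liminf_n E\,w(\phi_n)$, where the limit is componentwise and $E$ refers to the method's own randomization.

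Both algorithms of [7] belong to this class. Discounting only rescales $x$, and the aperiodicity transformation rescales $x$ and adds a constant to the matrix.

LEMMA 1. *Let $f$ be a stationary policy.*

(a) *If vectors $u,v$ satisfy*

$$P_i(f,l)u\ge u_i,\qquad q_i(f,l)+P_i(f,l)v\ge v_i+u_i\qquad\text{for all } i,l, \tag{4}$$

*then $w(f)\ge u$.*

(b) *The vector $w(f)$ is attained by a pure stationary reply of player 2, and (4) has a solution $v$ for $u=w(f)$.*

*Proof.* (a) Fix a policy of player 2, and let $i_1=i,i_2,\dots$ be the successive states. The first inequality gives $Eu_{i_t}\ge u_i$. The second gives $E\rho_t\ge Eu_{i_t}+Ev_{i_t}-Ev_{i_{t+1}}$. Summing yields $E\sum_{t\le n}\rho_t\ge nu_i-2|v|$.

(b) Against $f$, player 2 faces a finite Markov decision problem. Such a problem has a pure stationary optimal policy. Its minimal gain $u$ satisfies $\min_lP_i(f,l)u=u_i$, and there is a vector $v$ with $\min_l\{q_i(f,l)+P_i(f,l)v\}=v_i+u_i$ for all $i$ (Puterman [15], Section 9.1). ∎

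The lemma holds for player 2 with the inequalities reversed.

LEMMA 2. *If $(f,h)$ is a stationary AEP, then $w(f)=g^*$, and there are vectors $v,v'$ such that*

$$Q(v+tg^*)\ge v+(t+1)g^*,\qquad Q(v'+tg^*)\le v'+(t+1)g^*\qquad\text{for all } t\ge0. \tag{5}$$

*Proof.* Let $u=w(f)=\bar w(h)$. With $v$ from Lemma 1(b),

$$Q(v+tu)_i\ge\min_l\{q_i(f,l)+P_i(f,l)(v+tu)\}\ge v_i+(t+1)u_i .$$

The policy $h$ gives the reverse inequality for some $v'$. By induction, $Q^nv\ge v+nu$ and $Q^nv'\le v'+nu$. Hence $u=g^*$. ∎

## 2. A LOWER BOUND FOR ALL MATRIX-GAME METHODS

Fix an integer $m\ge1$ and a vector $g$ with smallest component 0 and largest component 1. Suppose that $J=\{i:0<g_i<1\}$ is nonempty. We define games $\Gamma_0,\Gamma_1,\dots,\Gamma_m$.

Each state $i\notin J$ is absorbing, with one action for each player and reward $g_i$. Select one such state $\bot$ with reward 0 and one such state $\top$ with reward 1.

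For $i\in J$, write $\gamma=g_i$ and $\delta=\delta_i=(1-\gamma)/3$. Define the probability vectors

$$p_1=e_i+\delta(1-\gamma)(e_\bot-e_i),\qquad p_2=e_i+(1-\delta)\gamma(e_\top-e_i),$$

$$p_*=(1-\delta)p_1+\delta p_2=e_i+\delta(1-\delta)\,[\gamma e_\top+(1-\gamma)e_\bot-e_i]. \tag{6}$$

In state $i$, player 1 has the actions $W,G,S_1,\dots,S_m$ and player 2 has five actions. Each entry below lists the reward and the transition vector.

| | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $W$ | $1;\ e_i$ | $0;\ e_i$ | $1-\delta;\ e_i$ | $1;\ p_*$ | $1;\ p_2$ |
| $G$ | $1;\ p_1$ | $1;\ p_2$ | $1-\delta;\ e_i$ | $1;\ p_*$ | $1;\ p_2$ |
| $S_k$ | $1;\ e_i$ | $a_k;\ e_i$ | $1-2\delta;\ e_i$ | $0;\ p_*$ | $0;\ p_2$ |

In $\Gamma_s$ we set $a_k=1$ if $k=s$ and $a_k=0$ otherwise. In particular, all $a_k$ vanish in $\Gamma_0$.

The action $S_s$ will be optimal in $\Gamma_s$. The next lemma shows that it never occurs in a solution of (1).

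LEMMA 3. *Let $i\in J$, $\theta\ge0$ and $x\in E^N$. In each of $\Gamma_0,\dots,\Gamma_m$, the matrix game (3) has the value*

$$\mu=\min\{\theta(1-\delta)+x_i,\ \ \theta+p_*x,\ \ \theta+p_2x\}. \tag{7}$$

*A randomized action with total weight $\sigma$ on $S_1,\dots,S_m$ guarantees at most $\mu-\theta\delta\sigma$ in (3).*

*Proof.* The three terms in (7) are the entries that $W$ and $G$ share in columns 3, 4 and 5. In a column that attains the minimum, each $S_k$ receives at most $\mu-\theta\delta$. This proves the second assertion and shows that the value is at most $\mu$.

Now consider the submatrix with rows $W,G$ and columns 1, 2. Let player 2 choose column 2 with probability $y$. If $y\le\delta$, row $W$ receives $\theta(1-y)+x_i\ge\mu$. If $y>\delta$, put $\lambda=(1-y)/(1-\delta)\in[0,1]$. Then

$$(1-y)p_1+yp_2=\lambda p_*+(1-\lambda)p_2 ,$$

so row $G$ receives $\lambda(\theta+p_*x)+(1-\lambda)(\theta+p_2x)\ge\mu$.

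By the minimax theorem, some mixture of $W$ and $G$ receives at least $\mu$ in columns 1 and 2. Every such mixture receives at least $\mu$ in columns 3, 4 and 5. ∎

Write $w^s$ for the guarantee in $\Gamma_s$.

THEOREM 1. *The games $\Gamma_0,\dots,\Gamma_m$ have rewards in $[0,1]$, common transition probabilities, and the following properties.*

(a) *For $s\ge1$, the game $\Gamma_s$ has a pure stationary AEP and value vector $g$.*

(b) *All $m+1$ games have the same operator. It is the operator of a one-player minimization problem with at most three actions per state. The games $\Gamma_1,\dots,\Gamma_m$ give the same answer to every query.*

(c) *For every Markov policy $\phi$ and every $i\in J$,*

$$w^0(\phi)_i=0,\qquad \sum_{s=1}^m w^s(\phi)_i\le1 .$$

*If $\phi$ uses only greedy actions, then $w^s(\phi)_i=0$ for all $s$.*

*Proof.* A play that starts in $i\in J$ stays in $\{i,\bot,\top\}$, so the states of $J$ can be treated separately.

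(a) Suppose player 2 always uses column 4. By (6), the play is absorbed with probability 1, and it is absorbed in $\top$ with probability $\gamma$. The gain is $\gamma$ whatever player 1 does.

Suppose player 1 always uses $S_s$. The five pure stationary replies give the gains $1,\ 1,\ 1-2\delta,\ \gamma,\ 1$. Since $1-2\delta=\gamma+\delta$, Lemma 1(b) shows that this policy guarantees $\gamma$.

(b) The operator is given by (7) with $\theta=1$. For $\theta=0$, the matrices (3) are identical in all the games. Let $\theta>0$. By Lemma 3 the values agree, and the optimal actions of player 1 are the mixtures of $W$ and $G$ that guarantee $\mu$. This set does not depend on $s$. For $s\ge1$, the matrices differ only by a permutation of rows, so the optimal actions of player 2 agree as well.

(c) Let $\pi_t$ and $\sigma_{t,s}$ be the probabilities that $\phi$ assigns to $G$ and $S_s$ in state $i$ at stage $t$. Set $\sigma_{t,0}=0$. We claim that

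$$w^s(\phi)_i\le\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\sigma_{t,s},\qquad s=0,\dots,m. \tag{8}$$

If $\sum_t\pi_t=\infty$, let player 2 always use column 1. The probability of remaining in $i$ forever is $\prod_t(1-\delta(1-\gamma)\pi_t)=0$. The play is absorbed in $\bot$, and the gain is 0.

If $\sum_t\pi_t<\infty$, fix $\eta>0$ and choose $t_0$ with $\sum_{t\ge t_0}\pi_t\le\eta$. Let player 2 use column 1 before stage $t_0$ and column 2 from then on. The state at stage $t_0$ is $i$ or $\bot$. A positive reward at a stage $t\ge t_0$ therefore requires either that $G$ is used at one of the stages $t_0,\dots,t$, or that $s\geq 1$ and $S_s$ is used at stage $t$. Hence $E\rho_t\le\eta+\sigma_{t,s}$. Letting $\eta\to0$ proves (8).

The displayed assertions follow because $\sum_s\sigma_{t,s}\le1$ and the lower limit is superadditive. If $\phi$ uses only greedy actions, all $\sigma_{t,s}$ vanish by Lemma 3. ∎

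COROLLARY 1. *Let $g\in E^N$ and $\epsilon>0$. For every matrix-game method there is a game with a pure stationary AEP, value vector $g$ and rewards in $[\min_j g_j,\max_j g_j]$, in which the method secures at most $\hat g+\epsilon\mathbf 1$.*

*Proof.* If $\hat g=g$, make every state absorbing. Otherwise $g$ has at least three distinct components. An increasing affine change of the rewards only changes $\theta$ and adds a constant in (3), so we may assume that the extreme components are 0 and 1.

Take $m\ge N/\epsilon$. By Theorem 1(b), each $\phi_n$ has the same distribution in $\Gamma_1,\dots,\Gamma_m$. By Theorem 1(c),

$$\sum_{s=1}^m\sum_{i\in J}\liminf_nE\,w^s(\phi_n)_i\le N .$$

All terms are nonnegative, so for some $s$ each term of the inner sum is at most $\epsilon$. Outside $J$, every policy guarantees $g_i=\hat g_i$. ∎

For $g=(0,\,1-\epsilon,\,1)$, a pure stationary policy thus guarantees $1-\epsilon$ from the middle state, while the method secures at most $\epsilon$.

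The failure of greedy policies does not depend on exact equalities among the rewards.

THEOREM 2. *Let $s\ge1$ and $0<\zeta\le\frac12\min_{i\in J}\delta_i$. Change each reward of $\Gamma_s$ arbitrarily by at most $\zeta$. The new game has a pure stationary AEP, and $|g^*-g|\le\zeta$. If all actions of a Markov policy $\phi$ lie in the closed convex hull of the greedy actions of the new game, then in that game*

$$w(\phi)_i\le\zeta+2\zeta/\delta_i,\qquad i\in J .$$

*Proof.* Let $c_\bot$ and $c_\top$ be the new rewards in $\bot$ and $\top$. Since $\zeta<1/6$, we have $c_\bot<c_\top$. Column 4 holds player 1 to $\gamma'=\gamma c_\top+(1-\gamma)c_\bot$, and $|\gamma'-\gamma|\le\zeta$. Against $S_s$, columns 1, 2 and 3 give a gain of at least $\gamma+\delta-\zeta\ge\gamma'$. Columns 4 and 5 give $\gamma'$ and $c_\top$. The same pure policies therefore form an AEP.

An action that is optimal at $x$ in the new game guarantees at least $\mu-2\zeta$ in the old matrix game (1). By Lemma 3, its weight on $S_1,\dots,S_m$ is at most $2\zeta/\delta$. This bound passes to the closed convex hull, so (8) gives $w^s(\phi)_i\le2\zeta/\delta$. The change of rewards alters a guarantee by at most $\zeta$. ∎

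*Remark 1.* Theorem 2 applies however the vectors $x$ are found, even with full knowledge of the rewards. It thus covers the policies chosen in the improvement steps of Hoffman and Karp [10] and of Pollatschek and Avi-Itzhak [14].

*Remark 2.* By Theorem 1(b), Corollary 1 survives every additional hypothesis on $Q$ that all finite one-player problems satisfy. Examples are piecewise linearity and the existence of an invariant half-line (Kohlberg [11]).

## 3. MODIFIED VALUE-ITERATION WITH TRUNCATION

In this section we assume (H1)(a) only, and we show that $\hat g^*$ can be secured. Some modification of the greedy actions is needed even when $g^*$ has two distinct components.

*Example.* Take absorbing states $\bot$ and $\top$ with rewards 0 and 1, and one further state $i$ with the following data.

| | 1 | 2 | 3 |
|---|---|---|---|
| $S$ | $0;\ e_\top$ | $1;\ e_i$ | $2;\ e_i$ |
| $G$ | $1;\ e_\top$ | $2;\ e_i$ | $0;\ e_\bot$ |

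Row $S$ and column 1 form an AEP, and $g_i^*=1$. For any $x$, the minimum of row $S$ in (1) is not attained in column 3, and $G$ is strictly better in columns 1 and 2. A small weight on $G$ therefore improves on $S$. So every greedy action gives $G$ positive probability. Against column 3, the resulting stationary policy has gain 0.

We repair this by deleting unlikely actions in the states of highest value. Fix $0<b<1$ and $y(1)\in E^N$. Put $r_n=n^{-b}$ and $\beta_n=(1+r_n)^{-1}$, and define

$$x(n)=\beta_ny(n),\qquad y(n+1)=Qx(n),\qquad n\ge1. \tag{9}$$

Up to multiples of $\mathbf 1$, these are the iterates of Algorithm 1 in [7]. Let $f_n$ and $h_n$ be any stationary policies that are optimal in (1) for $x=x(n)$, and let

$$A_n=\{i: x(n)_i\ge\max_jx(n)_j-r_n^{-1/2}\}. \tag{10}$$

The *truncated policy* $\bar f_n$ agrees with $f_n$ outside $A_n$. In each $i\in A_n$, delete the actions whose probability is less than $r_n^{1/2}/\#K(i)$, and renormalize. The deleted mass is less than $r_n^{1/2}\le1$, so this is well defined. Define $\bar h_n$ in the same way from $h_n$, truncating in the states where $x(n)_i\le\min_jx(n)_j+r_n^{-1/2}$.

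LEMMA 4. *Under (H1)(a), we have $x(n)=s_ng^*+z(n)$, where $z(n)$ is bounded, $s_n\ge0$ and $r_ns_n\to1$. Moreover, $Qx(n)-x(n)\to g^*$.*

*Proof.* Let $t_1=0$, $t_{n+1}=1+\beta_nt_n$ and $s_n=\beta_nt_n$. Adding multiples of $\mathbf 1$ to the vectors in (5), we may assume $v\le0\le v'$ and $v\le y(1)\le v'$. We claim that

$$v+t_ng^*\le y(n)\le v'+t_ng^*. \tag{11}$$

If the left inequality holds for $n$, then $x(n)\ge\beta_nv+s_ng^*\ge v+s_ng^*$. By (5), $y(n+1)\ge v+t_{n+1}g^*$. The right inequality is proved in the same way. Thus $z(n)=x(n)-s_ng^*$ is bounded.

Put $T_n=(1-\beta_n)^{-1}=1+n^b$. Since $T_n=1+\beta_nT_n$ and $T_n$ increases, induction gives $t_n\le T_n$. Hence $|y(n)|=O(T_n)$. With $d_n=|y(n+1)-y(n)|$, we obtain

$$\begin{aligned}d_{n+1}&\le\beta_{n+1}d_n+(\beta_{n+1}-\beta_n)\,|y(n)|\\&=\beta_{n+1}d_n+(1-\beta_{n+1})\,(T_{n+1}-T_n)\,|y(n)|/T_n .\end{aligned}$$

Here $T_{n+1}-T_n\to0$ and $\prod_n\beta_n=0$. It follows that $d_n\to0$.

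The same estimate applies to $t_n$, which is the sequence (9) for a one-state game with reward 1. Thus $t_{n+1}-t_n=1-r_ns_n\to0$. Finally,

$$Qx(n)-x(n)=y(n+1)-y(n)+r_nx(n)\to g^*. \qquad ∎$$

THEOREM 3. *Under (H1)(a),*

$$\liminf_{n\to\infty}w(\bar f_n)\ge\hat g^* .$$

*If, in addition, $g^*$ has at most two distinct components, then for every $\epsilon>0$ the policies $\bar f_n$ and $\bar h_n$ are $\epsilon$-optimal from all states for all sufficiently large $n$.*

*Proof.* Let $A$ be the set of states where $g^*$ is largest. By Lemma 4, the difference $\max_jx(n)_j-x(n)_i$ is bounded for $i\in A$ and is of order $1/r_n$ for $i\notin A$. Hence $A_n=A$ for large $n$.

By Lemma 4 and the choice of $f_n$, there are numbers $\epsilon_n\to0$ such that

$$q_i(f_n,l)+P_i(f_n,l)x(n)-x(n)_i\ge g_i^*-\epsilon_n\qquad\text{for all } i,l. \tag{12}$$

For $i\in A$, rewrite this as

$$q_i(f_n,l)+P_i(f_n,l)z(n)-z(n)_i\ \ge\ g_i^*-\epsilon_n+s_n\sum_k(f_n)_{ik}\,(g_i^*-P_i^{k,l}g^*). \tag{13}$$

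The left side is bounded, and every term of the sum is nonnegative. If an action $k$ can leave $A$ against some $l$, then $g_i^*-P_i^{k,l}g^*>0$. In that case (13) forces $(f_n)_{ik}=O(r_n)$, so $k$ is deleted when $n$ is large. Therefore $A$ is closed under $\bar f_n$, whatever player 2 does.

The left side of (13) is at least $g_i^*-\epsilon_n$. Since $z(n)$ is bounded, truncation changes it by $O(r_n^{1/2})$. Since $A$ is closed under $\bar f_n$,

$$P_i(\bar f_n,l)x(n)-x(n)_i=P_i(\bar f_n,l)z(n)-z(n)_i,\qquad i\in A.$$

Outside $A$ the policy is unchanged. Consequently (12) holds in all states with $\bar f_n$ in place of $f_n$, and with some $\epsilon_n'\to0$ in place of $\epsilon_n$.

We also have $P_i(\bar f_n,l)\hat g^*\ge\hat g_i^*$ for all $i,l$. For $i\in A$ this holds because $A$ is closed. For $i\notin A$ it holds because $\hat g_i^*$ is the smallest component. As $g^*\ge\hat g^*$, Lemma 1(a) applies with $u=\hat g^*-\epsilon_n'\mathbf 1$ and $v=x(n)$. This proves the first assertion.

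If $g^*$ has at most two distinct components, then $\hat g^*=g^*$. The assertion for player 2 follows by interchanging the players and negating the rewards. ∎

The resulting method uses one query per state at each step.

**Algorithm**

*Step 0.* Choose $0<b<1$ and $y(1)\in E^N$. Set $n=1$.

*Step 1.* Solve the games (1) at $x(n)=y(n)/(1+n^{-b})$. Record their values as $y(n+1)$ and optimal actions as $f_n,h_n$.

*Step 2.* Output the truncated policies $\bar f_n,\bar h_n$. Replace $n$ by $n+1$ and go to Step 1.

Theorem 3 is a limit statement and supplies no stopping rule. Together with Corollary 1, it shows that this algorithm attains the best worst-case limiting guarantee of any matrix-game method, for every value vector at once.

## 4. APPENDIX: ON RECOGNIZING A STATIONARY AEP FROM THE OPERATOR

For constant $g^*$, Lemma 1 of [7] expresses (H1)(a) as the solvability of $Qv=v+g^*$. The next theorem gives the extent to which (H1)(a) remains a property of $Q$ when $g^*$ is not constant. Condition (5) is a one-sided version, for each player, of Kohlberg's invariant half-line [11].

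THEOREM 4. *Let $Q$ be the operator of a finite game with value vector $g^*$, and consider the following statements.*

(I) *There are vectors $v,v'$ that satisfy (5).*

(II) *Some finite game with operator $Q$ has a stationary AEP.*

(III) *Every finite game with operator $Q$ has a stationary AEP.*

*Then:*

(a) *(I) and (II) are equivalent, and the game in (II) can be chosen with a pure stationary AEP.*

(b) *If $g^*$ has at most two distinct components, all three statements are equivalent.*

(c) *Every vector with at least three distinct components is the value vector of an operator that satisfies (II) but not (III).*

*Proof.* Write $g=g^*$.

(a) Lemma 2 shows that (II) implies (I). Assume (I), take any finite game with operator $Q$, and fix a state $i$.

Let $\mathcal P$ be the set of vertices of the polytope of probability vectors $p$ with $pg\ge g_i$. Define $\mathcal P'$ likewise for $pg\le g_i$. Both sets are finite and contain $e_i$. For $p\in\mathcal P$ and $p'\in\mathcal P'$, put

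$$c(p)=g_i+v_i-pv,\qquad c'(p')=g_i+v_i'-p'v' .$$

By linear programming duality,

$$\min_{p\in\mathcal P}\{c(p)+px\}=\max_{t\ge0}\Big\{v_i+(t+1)g_i+\min_j\,(x-v-tg)_j\Big\}.$$

If $\kappa=\min_j(x-v-tg)_j$, then $x\ge v+tg+\kappa\mathbf 1$, and (5) gives $Qx_i\ge v_i+(t+1)g_i+\kappa$. This and the symmetric argument yield

$$\min_{p\in\mathcal P}\{c(p)+px\}\ \le\ Qx_i\ \le\ \max_{p'\in\mathcal P'}\{c'(p')+p'x\}. \tag{14}$$

We now construct a new game. In state $i$, player 1 chooses $(k,p')\in(K(i)\cup\{*\})\times\mathcal P'$ and player 2 chooses $(l,p)\in(L(i)\cup\{*\})\times\mathcal P$. The reward and transition vector are

$$\begin{cases}(q_i^{k,l};\,P_i^{k,l}),&k\ne*,\ l\ne*,\\ (c(p);\,p),&k=*,\\ (c'(p');\,p'),&k\ne*,\ l=*.\end{cases}$$

In the new matrix game at $x$, player 1 guarantees $Qx_i$ by combining an optimal action of the old matrix game with a maximizing $p'$ in (14). Player 2 holds him to $Qx_i$ by combining an old optimal action with a minimizing $p$. The operator is therefore still $Q$.

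If player 1 chooses $(*,e_i)$ in every state $i$, each outcome has the form $(c(p);p)$. Then (4) holds with $u=g$. If player 2 chooses $(*,e_i)$ in every state, each outcome has the form $(c'(p');p')$, because $c(e_i)=g_i=c'(e_i)$. Then the reverse of (4) holds with $u=g$ and the vector $v'$. These two pure policies form an AEP.

(b) Clearly (III) implies (II). Assume (I) and take any finite game with operator $Q$. We find $f$ satisfying (4) with $u=g$.

If $g_i$ is the smallest component, choose an optimal action of (1) at $x=v$. The first inequality in (4) is automatic, and the second follows from (5) with $t=0$.

Otherwise $g_i$ is the largest component. Let $f^t$ be optimal at $x=v+tg$. By (5),

$$q_i(f^t,l)+P_i(f^t,l)v\ \ge\ v_i+g_i+t\,(g_i-P_i(f^t,l)g)\qquad\text{for all } l.$$

The left side is bounded and the last factor is nonnegative, so that factor tends to 0 as $t\to\infty$. Any limit point of $f^t$ therefore satisfies both inequalities in (4) at $i$.

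Thus player 1 has a stationary policy that guarantees $g$. By symmetry, so does player 2.

(c) After an affine change of the rewards, take the common operator in Theorem 1. The game $\Gamma_1$ has a stationary AEP. In $\Gamma_0$, every stationary policy of player 1 guarantees 0 from a state $i\in J$, although $g_i^*>0$. By Lemma 2, the game $\Gamma_0$ has no stationary AEP. ∎
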